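# MORE SAMPLES CAN BREAK NORMALIZED SPECTRAL CLUSTERING: A SHARP THRESHOLD FOR TWO SPHERICAL GAUSSIANS WITH UNEQUAL VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error bounds for spectral clustering of Gaussian mixtures usually require well-separated means and sufficiently many samples. We ask when the error can vanish without such separation. We consider two spherical Gaussians with fixed weights, a fixed variance ratio $\rho>1$ and a fixed distance between the means, as the dimension $F$ grows. The algorithm uses the Gaussian similarity with its unit diagonal, the random-walk Laplacian, and optimal 2-means. Let $\beta=\frac32+\frac1{\rho-1}$. If the sample size satisfies $F^{1+\epsilon}\le N\le F^{\beta-\epsilon}$, an explicit bandwidth makes the error vanish, even when the means coincide. If $F^{\beta+\epsilon}\le N\le e^{o(F)}$, the error stays bounded away from zero for all bandwidths simultaneously, unless the means coincide and $\rho$ is at least an explicit critical value. Strictly above that value, concentric components are still recovered. Thus additional samples can destroy consistency even under optimal tuning.

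***Index Terms***— Spectral clustering, Gaussian mixture models, Unequal variances, Lower bounds

## 1. INTRODUCTION

Spectral clustering embeds a dataset using eigenvectors of a graph Laplacian and then applies $k$-means. For spherical Gaussian mixtures, Liu [1] bounds its error by comparing the Laplacian with a blockwise constant reference Laplacian. The bound is stated for the unnormalized Laplacian, under a separability assumption and for all large sample sizes, and an extension to the random-walk Laplacian $L_{\rm rw}$ is outlined.

The model of [1] allows unequal variances. In that case its assumption forces the distance between the means to grow at least like $\sqrt F$ (Section 4.6). Statistically, no separation is needed, because the two components occupy disjoint spherical shells. We ask how far the assumption can be removed for the same algorithm.

After translating and rescaling, the samples $x_1,\dots,x_N\in\mathbb R^F$ are drawn independently from
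$$w_1\mathcal N(0,I)+w_2\mathcal N(m,\rho I),\qquad \rho>1,\quad |m|=d. \tag{1}$$
The correct target clustering consists of the *narrow* class $\mathscr C_1$ and the *wide* class $\mathscr C_2$, of sizes $n_1$ and $n_2$.

### 1.1. Main Contributions

For fixed parameters in (1) and $F^{1+\epsilon}\le N\le e^{o(F)}$, we decide, apart from boundary cases, whether some bandwidth gives $L_{\rm rw}$ a vanishing error. The answer is not monotone in $N$. For example, the mixture $\frac12\mathcal N(0,I)+\frac12\mathcal N(0,2I)$ is clustered with vanishing error from $F^2$ samples, whereas every bandwidth fails with $F^3$ samples.

The cause is the diagonal of the similarity matrix. Section 5 shows that a suitably enlarged diagonal gives vanishing error throughout this range of $N$, while the unnormalized Laplacian fails throughout it.

### 1.2. Notations

We write $|x|$ for the Euclidean norm on $\mathbb R^F$, and $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. For $v\in\mathbb R^N$, $\|v\|$ is its *root mean square* and $\bar v$ is its mean. Its mean and standard deviation over $\mathscr C_k$ are $\bar v_k$ and $\alpha_k$. For a probability vector $p$, let $E_pv=\sum_ip_iv_i$. In $\mathbb R^N$, products are entrywise, scalars stand for constant vectors, and error terms are measured in $\|\cdot\|$.

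Let $\chi$ be the indicator of $\mathscr C_2$, and set $\Delta=\rho-1$, $s=1+\Delta\chi$ and $z_i=x_i-\chi_im$. The matrices $X,Z\in\mathbb R^{N\times F}$ have rows $x_i$ and $z_i$. All limits are as $F\to\infty$, and $c,C$ are positive constants.

## 2. RELATED WORK

### 2.1. Spectral Clustering

For $\phi>0$, let $A$ have entries $a_{ij}=e^{-\phi|x_i-x_j|^2}$, including $a_{ii}=1$ as in [1]. Let $D$ be the diagonal matrix of degrees $D_i=\sum_ja_{ij}$, and put $L=D-A$ and $L_{\rm rw}=D^{-1}L$ [2]. The bottom eigenvector of $L_{\rm rw}$ is constant. With two clusters, the algorithm therefore applies 2-means to the entries of an eigenvector $v$ for the second smallest eigenvalue $\mu$.

Large-sample theory for a fixed kernel appears in [3, 4], and difficulties with clusters of different scales are discussed in [5]. El Karoui [6] introduced Taylor expansions of high-dimensional kernel matrices. Couillet and Benaych-Georges [7], the closest earlier work, analyze normalized Laplacians of Gaussian mixtures in a regime that here corresponds to $N\asymp F$ and $\rho-1=O(F^{-1/2})$. Lemma 4 adapts this expansion method.

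Sufficient conditions for kernel-based clustering in high dimension are given in [8, 9, 10]. In particular, [10] illustrates that the top eigenvector of the kernel matrix can separate concentric Gaussians. These works give no lower bound for $L_{\rm rw}$ over all bandwidths.

Zeroing the diagonal is recommended under high-dimensional noise in [11, 12]. The bias of row normalization under unequal noise levels, which appears below as the weights $\pi_k$, is described in [12]. Enlarging the diagonal amounts to the degree regularization of [13]. To our knowledge, the sample-size window and the two thresholds below are new.

### 2.2. Distortion and the ME Distance

An *optimal clustering* of $v$ minimizes the within-cluster sum of squares, called the distortion. It assigns every entry to a nearest cluster center, so it is a threshold rule.

**Definition 1** *The error, denoted* err*, is the misclassification error (ME) distance [14] between an optimal clustering and $\{\mathscr C_1,\mathscr C_2\}$. It is the fraction of misclassified samples under the better matching of labels.*

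All our bounds hold for every choice of eigenvector and optimal clustering. The following elementary lemma controls the error in both directions.

**Lemma 1** *Suppose $n_k\ge w_kN/2$ for both $k$, and $\|v-\bar v\|=1$. Put*
$$B=\max_{\emptyset\ne S\subsetneq[N]}\frac{|\sum_{i\in S}(v_i-\bar v)|}{\sqrt{|S|\,|S^c|}}.$$

*(i) We have $\sum_{i\in S}|v_i-\bar v|\le2B\sqrt{N|S|}$ for every $S$, and $1\le B^{-2}\le2(1+\log N)$.*

*(ii) We have ${\rm err}=O(\alpha_1^2+\alpha_2^2)$.*

*(iii) There is $c_*>0$, depending only on the weights, such that ${\rm err}\le c_*$ implies $|\bar v_1-\bar v_2|\ge B$. If in addition $\bar v_1>\bar v_2$, every wide sample with $v_i\ge\bar v_1-B/2$ is misclassified.*

**Proof** The distortion of $\{S,S^c\}$ is $N(1-B_S^2)$, where $B_S$ is the ratio in the definition of $B$. Hence $B\le1$, and the optimal clusterings are the maximizers.

(i) Split $S$ according to the sign of $v_i-\bar v$ to get the first claim. The $j$-th largest entry of $\pm(v-\bar v)$ is at most $B\sqrt{N/j}$. Summing the squares of the positive entries gives the second.

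(ii) We may assume that $\alpha=\max_k\alpha_k$ is small, so that $|\bar v_1-\bar v_2|\ge1$. The averages of $v$ over the correct clusters and over the optimal clusters form two vectors, each within $\alpha$ of $v$. Outside a set of at most $36\alpha^2N$ indices, their entries differ by less than $1/3$. The two clusterings agree outside that set.

(iii) The optimal centers differ by $BN/\sqrt{|S||S^c|}\ge2B$. By (i), they are within $O(B\sqrt{\rm err})\le B/4$ of the corresponding class means. Both claims follow. ∎

## 3. THE MAIN THEOREM

Define
$$\beta=\frac32+\frac1{\rho-1},\qquad \kappa=\log\frac{\rho w_2}{w_1}-2\,\frac{\rho+1}{\rho-1}.$$

**Theorem 2** *Fix $w_1,w_2>0$, $\rho>1$, $d\ge0$ and $\epsilon>0$. Let $F\to\infty$ with $N\ge F^{1+\epsilon}$ and $\log N=o(F)$. With probability tending to one, spectral clustering with $L_{\rm rw}$ on samples from (1) satisfies the following.*

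*(a) If $N\le F^{\beta-\epsilon}$ and $\phi$ is the larger root of $e^{(1+\rho)F\phi}=4w_1N\phi$, then ${\rm err}=O(1/\log^2F)$.*

*(b) If $N\ge F^{\beta+\epsilon}$, and either $d>0$ or $\kappa<0$, then ${\rm err}\ge c$ simultaneously for all $\phi>0$. The constant $c>0$ depends only on $w_1,\rho,d$.*

*(c) If $d=0$, $\kappa>0$ and $\phi=\log(\rho w_2/w_1)/(\Delta F)$, then ${\rm err}=o(1)$.*

**Remark 1** For equal weights, $\kappa>0$ exactly when the ratio of standard deviations exceeds $e^{x}\approx3.319$, where $x>0$ solves $x\tanh x=1$. Beyond the window, such components are recovered when their means coincide. They are no longer recovered with vanishing error when the means are moved any fixed distance apart.

**Remark 2** Part (b) includes bandwidths chosen from the data or from the true labels. The obstruction belongs to the algorithm, since thresholding the distance to the sample mean recovers every label with high probability. We make no claim for $N\le F^{1+o(1)}$ or $N\ge e^{cF}$. Outside part (c), we also leave open $N=F^{\beta+o(1)}$, and the case $d=\kappa=0$ beyond the window.

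## 4. PROOF OF THE MAIN THEOREM

We use the parameters
$$t=\phi F,\quad q=e^{-\Delta t},\quad \pi_1=\frac{w_1}{w_1+qw_2}=1-\pi_2,\quad \eta=\sqrt{\frac{\log N}F},\quad \delta=\frac{\Delta\min(\epsilon,1)}{10(1+\rho)}.$$
Also set $T=\min(\eta^{-1/2},\log F)\log F$. For $t\le T$, both $1+t$ and $e^{O(\eta t)}$ are $F^{o(1)}$. For $t\ge T$, every fixed power of $F$ is $e^{o(t)}$. All estimates are uniform in $t$ over the stated ranges.

The argument compares two kinds of candidate eigenvectors. If the diagonal is ignored, the class indicator competes with linear functions of the data, and $\kappa$ decides whether it can win. At a suitable $t\asymp\log(N/F)$, the diagonal favors vectors supported on the wide class, and the indicator wins by a margin proportional to $q$. That margin must exceed the relative fluctuation $F^{-1/2+o(1)}$ of the degrees, which produces $\beta$.

### 4.1. Typical Samples and the Eigenvector Equation

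Let $\psi_\phi(x)=-\phi^{-1}\log\sum_{j\in\mathscr C_1}e^{-\phi|x-x_j|^2}$. Let $W$ have zero diagonal and off-diagonal entries $W_{ij}=\langle x_i,x_j\rangle^2-Fs_is_j$.

**Lemma 3** *The following hold with probability tending to one.*

*(E1) $n_k/N=w_k+O(F^{-1/2})$. Uniformly in $i\neq j$, $|x_i|^2=F(s_i+O(\eta))$ and $\langle x_i,x_j\rangle=O(\eta F)$.*

*(E2) All but $NF^{-10}$ indices satisfy $||x_i|^2-Fs_i|\le\sqrt F\log F$.*

*(E3) In each class, the empirical mean and second moment matrix of the $z_i$ are within $O(\sqrt{F/N})$ of their expectations, in Euclidean and spectral norm. The empirical measure of every half-space is within $o(1)$ of its probability.*

*(E4) $\|W\|_2\le NF^{3/4}\log F$ and $\sum_{i\ne j}\langle x_i,x_j\rangle^6\le N^2F^3\log F$.*

*(E5) Uniformly over $\phi\ge1/F$ and intervals $I$ of length $F^{1/2-\delta}$, only $o(N)$ wide samples have $\psi_\phi(x_i)\in I$.*

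**Proof** The class sizes follow from Chebyshev's inequality, and from now on we condition on the labels. Bernstein's inequality gives the rest of (E1) by a union bound, and (E2) by Markov's inequality.

For (E3), the bound on the means is a chi-square estimate. The singular values of an $n\times F$ standard Gaussian matrix lie in $\sqrt n\pm2\sqrt F$ with probability at least $1-2e^{-F/2}$ [15]. The uniform deviation over half-spaces is $O(\sqrt{F\log n/n})$ with high probability [16].

For (E4), first take $m=0$. For distinct $i,j,l$,
$$\mathbb E[W_{il}W_{lj}\mid z_i,z_j]=s_l^2\big[2\langle z_i,z_j\rangle^2+(|z_i|^2-Fs_i)(|z_j|^2-Fs_j)\big],$$
which has second moment $O(F^2)$. Also $\mathbb EW_{il}^4=O(F^4)$. Conditional independence over $l$ gives
$$\mathbb E\|W\|_2^4\le\mathbb E\|W^2\|_{\rm F}^2=O(N^4F^2+N^3F^4)=O(N^4F^3).$$
Restoring $m$ changes each entry by a variable with second moment $O(F)$, which is negligible in Frobenius norm. Since $\mathbb E\langle x_i,x_j\rangle^6=O(F^3)$, Markov's inequality proves (E4).

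For (E5), condition on the narrow samples and on the directions $u_i=z_i/|z_i|$ of the wide samples. With high probability, $|\langle u_i,m-x_j\rangle|\le\sqrt F/4$ for all wide $i$ and narrow $j$. For $R\ge\sqrt F/2$, the derivative of $R\mapsto\psi_\phi(m+Ru_i)$ is a convex combination of the numbers $2R+2\langle u_i,m-x_j\rangle$. It is therefore at least $\sqrt F/2$.

The radii $|z_i|$ are independent and have bounded density. Fix $\phi$ and an interval of length $2F^{1/2-\delta}$. The probability that $|z_i|\ge\sqrt F/2$ and $\psi_\phi(x_i)$ lies in the interval is $O(F^{-\delta})$. By Hoeffding's inequality, this occurs for $O(NF^{-\delta})$ indices, except with probability $e^{-cNF^{-2\delta}}$. On (E1), all radii exceed $\sqrt F/2$ and $|\psi_\phi(x_i)|\le F^2$. Finally, $\psi_\phi$ is $(\log N)$-Lipschitz in $1/\phi\in(0,F]$, so a union bound over $F^{O(1)}$ bandwidths and intervals suffices. ∎

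We work on this event. Put $b_i=e^{-\phi|x_i|^2}$, and let $A'$ be $A$ with its diagonal replaced by $b_i^2$. Its degrees are $D_i'=D_i-\omega_i$, where $\omega_i=a_{ii}-b_i^2\ge0$, and $L=D'-A'$. The stochastic matrix $Q=D'^{-1}A'$ has stationary distribution $p_i\propto D_i'$. By (E1),
$$D_i'=(n_1+qn_2)e^{-t(1+s_i+O(\eta))},\qquad Q_{ij},\,p_j=\frac{e^{-t(s_j-1+O(\eta))}}{n_1+qn_2}. \tag{2}$$

Since $A$ is positive definite with positive entries, $0<\mu<1$. Set $\lambda=1-\mu$, $\Lambda=\lambda/(2\phi)$ and $h_i=\mu\omega_i/D_i'$. The relations $Lv=\mu Dv$ and $\sum_iD_iv_i=0$ become
$$(\lambda-h_i)v_i=(Qv)_i,\qquad \sum_i\omega_iv_i=-E_pv\sum_iD_i'. \tag{3}$$
We normalize the eigenvector by $\|v-\bar v\|=1$. Since $D_i\asymp a_{ii}+D_i'$, the relation $\sum_iD_iv_i=0$ and (2) give $\|v\|\le Ce^{O(\eta t)}$. Finally, for every nonconstant $f$, the variational principle and $D_i\ge D_i'$ give
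$$\mu\le\frac{f^TLf}{\min_a\sum_iD_i(f_i-a)^2}\le1-\frac{{\rm Cov}_p(f,Qf)}{{\rm Var}_pf}. \tag{4}$$

### 4.2. Spectral Properties of $Q$

For any vector $v$, define the linear statistics
$$J=\pi_1\pi_2(\bar v_2-\bar v_1),\qquad \zeta_k=\frac1{n_k}\sum_{j\in\mathscr C_k}(v_j-\bar v_k)z_j,$$
$$\theta=Jm+\pi_1\zeta_1+\pi_2\zeta_2,\qquad \gamma=\langle m,\theta\rangle+\Delta^2tJ.$$
If $\|v-\bar v\|=O(1)$, then (E3) gives
$$J=O(\pi_2),\qquad|\theta|\le(1+o(1))\alpha_1+O(\pi_2). \tag{5}$$

**Lemma 4** *For $t\le T$ and every $v$ with $\|v-\bar v\|=O(1)$,*
$$Qv=E_pv+2\phi\big(Z\theta+\gamma(\chi-\pi_2)+e\big),\qquad\|e\|=O\big(F^{-2\delta}(\alpha_1+\pi_2)\big).$$

**Proof** Put $\delta_0=\min(\epsilon/2,1/4)>2\delta$, and let $\tilde O$ hide factors $F^{o(1)}$. Define $r_j=b_j/\sum_lb_l$. Let $M$ have zero diagonal and off-diagonal entries $(e^{2\phi\langle x_i,x_j\rangle}-1)/(2\phi)$, and put $y=1+2\phi Mr$. Then $Q_{ij}=r_j(1+2\phi M_{ij})/y_i$ and $p\propto ry$. In particular,
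$$Qv=E_rv+2\phi\,y^{-1}Mg,\qquad g=r\cdot(v-E_rv). \tag{6}$$

For $i\ne j$, Taylor's theorem gives
$$M_{ij}=\langle x_i,x_j\rangle+ts_is_j+\phi W_{ij}+\tilde O(\phi^2|\langle x_i,x_j\rangle|^3).$$
The diagonal entries of $XX^T+tss^T$ are $O(F)$. Hence (E4) yields
$$\|M-XX^T-tss^T\|_2=\tilde O(NF^{-\delta_0}). \tag{7}$$

Next, (E3) gives $|y_i-1|=\tilde O(\phi\|Xx_i\|)=\tilde O(F^{-1/2})$. Let $\hat p_j=\pi_k/n_k$ on $\mathscr C_k$. Each of $r$ and $p$ has the form $\hat p(1+\xi)$. Here $\xi_j=\tilde O(F^{-1/2})$ outside the exceptional set of (E2), and $\xi_j=\tilde O(1)$ on it. Since $|z_j|=O(\sqrt F)$,
$$\|\xi\|+\sup_{|u|=1}\|\xi\cdot Zu\|=\tilde O(F^{-1/2}). \tag{8}$$

Write $a=\alpha_1+\pi_2$ and $f=v-E_{\hat p}v$, so that $\|N\hat pf\|=O(a)$. By (8), (E3) and Cauchy–Schwarz, $E_rf=\tilde O(F^{-1/2}a)$ and
$$\|Ng\|=\tilde O(a),\qquad X^Tg=\theta+\tilde O(F^{-\delta_0}a),\qquad s^Tg=\Delta J+\tilde O(F^{-\delta_0}a).$$
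Thus (7) gives $y^{-1}Mg=X\theta+t\Delta Js+\tilde O(F^{-\delta_0}a)$. By (6), this is the claim up to an additive constant. To identify the constant, apply $E_p$, and use $E_pQv=E_pv$ together with $E_p[Z\theta+\gamma(\chi-\pi_2)]=\tilde O(F^{-\delta_0}a)$. ∎

We record two consequences for $t\le T$. Define
$$\Lambda_{\rm lin}=\pi_1+\rho\pi_2\ge1,\qquad\Lambda_{\rm lab}=\pi_1\pi_2\Delta^2t.$$
First, take $f=Zu$ with a unit vector $u\perp m$. Lemma 4 gives $Qf=E_pf+2\phi(\Lambda_{\rm lin}f+O(F^{-2\delta}))$. By (2) and (4),
$$\Lambda\ge\Lambda_{\rm lin}-o(1). \tag{9}$$

Second, let $P_k=\chi^TL\chi/\sum_{i\in\mathscr C_k}D_i'$. The $p$-weighted averages of $Q\chi$ over $\mathscr C_1$ and $\mathscr C_2$ are $P_1$ and $1-P_2$. For $v=\chi$ we have $\alpha_1=0$, $J=\pi_1\pi_2$ and $\theta=Jm$. Lemma 4, (8) and (4) then give
$$\lambda\ge1-P_1-P_2=2\phi\,\pi_1\pi_2\big(\Delta^2t+d^2+o(1)\big). \tag{10}$$

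### 4.3. Bounding the Distortion inside the Window

For later use, the next lemma allows any common diagonal value $a_{ii}=\omega\ge1$. Sections 4.1 and 4.2 remain valid with this change.

**Lemma 5** *Suppose that $t\to\infty$, $\eta/q\to0$ and $\omega e^{(1+\rho)t}=4w_1N\phi$. Then ${\rm err}=O\big((1/t+\eta/q)^2\big)$.*

**Proof** The assumptions imply $t\le T$, $\eta t\to0$, $\pi_2\asymp q$ and $\|v\|=O(1)$. Let $\ell=\sum_{\mathscr C_2}\omega_i/\sum_{\mathscr C_2}D_i'$. By (2), $\ell=(4+o(1))\phi$ and $P_1=O(q)$. Moreover,
$$h_i=O(\phi q)\ \text{ on }\mathscr C_1,\qquad h_i=\mu\ell+O(\phi(q+\eta t))\ \text{ on }\mathscr C_2.$$

The first inequality in (4), with $f=\chi$, gives $\mu\le P_1+P_2/(1+\ell)$. Combining this with (10),
$$\Gamma:=\frac{\lambda-\mu\ell}{2\phi}\ge\frac{1-P_1-P_2-\ell P_1}{2\phi}\ge cqt.$$
In particular $\lambda\ge\ell/(1+\ell)$, so $\Lambda\ge2-o(1)$.

Now insert Lemma 4 into (3), divide by $2\phi$, and take the standard deviation within each class:
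$$\Lambda\alpha_1\le(1+o(1))|\theta|+o(\alpha_1)+O(q),\qquad\Gamma\alpha_2=O(|\theta|+\alpha_1+q+\eta t).$$
By (5) and $\Lambda\ge2-o(1)$, the first inequality forces $\alpha_1+|\theta|=O(q)$. The second then gives $\alpha_2=O(1/t+\eta/q)$. Apply Lemma 1(ii). ∎

### 4.4. The Eigenvector for Large $t$

We return to $a_{ii}=1$ and define
$$t_0=\frac{\log N-(1+2\delta)\log F}{1+\rho},\qquad t_1=\min(t_0,T).$$
Throughout this subsection, $N\ge F^{\beta+\epsilon}$ and $t\ge t_1$. We write $a\lesssim b$ for $a\le e^{o(t)}b$.

Since $\Delta(\beta-1)/(1+\rho)=1/2$, we have $q\le F^{-1/2-8\delta}$. Also $\|v\|\lesssim1$. Lemma 1(i) gives $1/B\lesssim1$, because either $t\ge t_0\ge c\log N$ or $t\ge T$. Consequently,
$$0\le a\lesssim q\quad\Longrightarrow\quad a=o(BF^{-1/2-\delta}). \tag{11}$$

**Lemma 6** *We have $h_i\lesssim\lambda$ on $\mathscr C_2$ and $h_i\lesssim\lambda q$ on $\mathscr C_1$. All but $o(N)$ wide samples satisfy $F^{-1/2-\delta}\le1-h_i/\lambda\le1$.*

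**Proof** Let $j$ be a wide sample of smallest degree, and let $i\ne j$ be wide. The number $\lambda$ is the second largest eigenvalue of $D^{-1}A$. Applying Courant–Fischer to vectors supported on $\{i,j\}$ gives $\lambda D_i\ge1-a_{ij}$. In particular $\lambda\ge1/(2N)$, and
$$\frac{h_i}\lambda-1=\frac{\omega_i-\lambda D_i}{\lambda D_i'}\le\frac{Q_{ij}}\lambda\lesssim q.$$
Since all $\omega_i=1-o(1)$, comparing degrees through (2) proves the first two claims.

For wide $i$, the difference between $\log h_i$ and $\log\mu+\phi\psi_\phi(x_i)$ has absolute value $\lesssim q$. Consider the wide $i\neq j$ with $1-h_i/\lambda<F^{-1/2-\delta}$. By the last display and (11), their values $\psi_\phi(x_i)$ lie in one interval of length $5F^{-1/2-\delta}/\phi\le F^{1/2-\delta}$. By (E5), there are $o(N)$ of them. ∎

**Lemma 7** *With probability tending to one, for every $t\ge t_1$ there is $\vartheta\in\mathbb R^F$ such that*
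$$\lambda^{-1}Qv=\lambda^{-1}E_pv+X\vartheta+e,\qquad\|e\|=o(|\vartheta|)+o(BF^{-1/2-\delta}).$$

**Proof** *Case 1: $t\le T$.* Take $\vartheta=\theta/\Lambda$. Lemma 4, (5) and (9) give the expansion with $\|e\|=O(q|\vartheta|+tq+F^{-2\delta}\alpha_1)$. On $\mathscr C_1$, equation (3) and Lemma 6 then give $\alpha_1\le C|\vartheta|+e^{o(t)}q$. Now use (11).

In the remaining cases $t\ge T$, so any term $O(e^{-ct})$ is $o(BF^{-1/2-\delta})$.

*Case 2: $t\ge T$ and $N\le q^{-1/2}$.* Testing (4) with the indicator of one wide sample gives $\mu\lesssim Ne^{-(1+\rho)t}$. Hence $\lambda\ge1/2$. Retaining only narrow pairs in the quadratic form,
$$e^{-2t}n_1^2\alpha_1^2\lesssim v^TLv=\mu\sum_iD_iv_i^2\lesssim\mu N^2.$$
Thus $\alpha_1^2\lesssim Nq\le q^{1/2}$. By (2), both $\|Qv-\bar v_1\|$ and $|E_pv-\bar v_1|$ are $\lesssim\alpha_1+q$. Take $\vartheta=0$.

*Case 3: $T\le t\le(2/\Delta)\log N$.* Here $\phi=o(1)$, and both $F$ and $e^{o(t)}$ are $N^{o(1)}$. We compare $Q$ with the classical Mehler kernel. Put $\nu=2\phi/(1+2\phi)$ and $\tau_k=(1-\nu^{2k})/(1+\nu)$. Let $g_k(x,\cdot)$ be the density of $\mathcal N(\nu^kx,\tau_kI)$ relative to $\mathcal N(0,I)$:
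$$\log g_k(x,x')=-\frac F2\log\tau_k+\frac{|x'|^2}2-\frac{|x'-\nu^kx|^2}{2\tau_k}. \tag{12}$$
As a function of $x'$, $g_1(x,x')$ is proportional to $e^{-\phi|x-x'|^2}$. For $\xi\sim\mathcal N(0,I)$,
$$\mathbb Eg_1(x,\xi)=1,\qquad\mathbb Eg_1(x,\xi)\xi=\nu x,\qquad\mathbb Eg_1(x,\xi)g_k(\xi,x')=g_{k+1}(x,x').$$

Uniformly in $k\ge1$, expression (12) equals
$$O(\phi)(|x'|^2-F)+O(\phi)\langle x,x'\rangle+O(\phi^2)(F+|x|^2),$$
with deterministic coefficients. For $j\in\mathscr C_1\setminus\{i\}$, it follows that $g_k(x_i,x_j)=e^{o(t)}$ on (E1). Gaussian moment generating functions also give $\mathbb Eg_k(x_i,x_j)^4\le e^{O(\phi^2F)}=N^{o(1)}$, where we condition only on the labels.

Let $G_k$ have entries $g_k(x_i,x_j)/n_1$ for $j\in\mathscr C_1\setminus\{i\}$, and zero otherwise. Consider
$$\|G_1G_k-G_{k+1}\|_{\rm F},\qquad\|G_1\mathbf 1-\mathbf 1\|,\qquad N^{-1/2}\|G_1X-\nu X\|_{\rm F}. \tag{13}$$
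Given $x_i$ and $x_j$, an off-diagonal entry of $G_1G_k$ is a sum of independent terms. Its conditional mean is $(1+O(1/N))(G_{k+1})_{ij}$, and its expected conditional variance is at most $N^{-3+o(1)}$. Diagonal entries have second moment at most $N^{-2+o(1)}$. So the first quantity in (13) has second moment at most $N^{-1+o(1)}$. Conditioning on $x_i$ gives the same bound for the other two.

By Markov's inequality and a union bound, with high probability all three quantities are at most $N^{-1/4}$, for all $k\le\log N$ and all $t$ in a grid of mesh $N^{-1/4}$. For a general $t$, take $G_k$ and $\nu$ at the nearest grid point. Moving to that point changes the entries of $Q$ by factors $1+O(N^{-1/4})$.

At the grid point, row $i$ of $Q$ is proportional to row $i$ of $G_1$ on $\mathscr C_1\setminus\{i\}$. By (2), the other entries of $Q$ have row sums $\lesssim q+1/N$ and Frobenius norm $\lesssim q+N^{-1/2}$. The second bound in (13) controls the factors of proportionality. Hence, with $\varepsilon_0=q^{1/8}\ge N^{-1/4}$,
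$$\|Q-G_1\|_2\lesssim\varepsilon_0.$$

All entries of $Q^k$ and $G_k$ are $\lesssim1/N$ for $k\ge1$, so their spectral norms are $\lesssim1$. With $G_0=I$, we have $Q^n-G_n=\sum_{k<n}Q^{n-k-1}(QG_k-G_{k+1})$. Therefore
$$\|Q^n-G_n\|_2\lesssim\varepsilon_0\qquad(n\le\log N). \tag{14}$$
Also $\|QXu-\nu Xu\|\lesssim\varepsilon_0$ for every unit vector $u$. Applying $E_p$, and then (4) with $f=Xu$, we obtain
$$|E_pXu|\lesssim\varepsilon_0,\qquad\lambda\ge\nu-e^{o(t)}\varepsilon_0\ge\nu^{3/2}, \tag{15}$$
where we used $1/F\le\nu=o(1)$.

By (2) and Lemma 6, $Q_{ij}h_j\lesssim q/N$ for all $i,j$. Equation (3) gives $Q^{k+1}v=\lambda Q^kv-Q^k(hv)$, so
$$\|Q^nv-\lambda^{n-1}Qv\|\lesssim q\qquad(n\le\log N). \tag{16}$$

Choose the least $n$ with $\nu^n\le\varepsilon_0^{1/2}$. Then $n\le\log N$ and $\lambda^{-n}\lesssim\varepsilon_0^{-3/4}$. The limit $g_\infty(x,x')$ does not depend on $x$, and (12) gives
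$$g_n(x_i,x_j)=g_\infty(x_j)\big(1+(1+\nu)\nu^n\langle x_i,x_j\rangle+O(\nu^{2n}F^2)\big).$$
Thus $G_nv$ is an affine function of the samples up to an error $\lesssim\varepsilon_0$. The omitted diagonal terms contribute only $\lesssim1/N$. By (14) and (16), there are $a$ and $\vartheta$ with
$$\|\lambda^{-1}Qv-a-X\vartheta\|\lesssim\varepsilon_0^{1/4}.$$
Applying $E_p$ and (15) identifies $a$ with $\lambda^{-1}E_pv$ up to the permitted error. ∎

### 4.5. Proof of the Main Theorem

**Proof of Theorem 2** *Part (a).* The prescribed root satisfies $t=(1+o(1))\log(N/F)/(1+\rho)\asymp\log F$. Since $N\le F^{\beta-\epsilon}$, we have $q\ge F^{-1/2+c}$, whereas $\eta=F^{-1/2+o(1)}$. Lemma 5 with $\omega=1$ proves the claim.

*Reduction for $t\le t_1$.* This step needs only $N\ge F^{1+\epsilon}$. Since $\omega_i=O(t)$, equation (2) gives $h_i\le\phi F^{-2\delta+o(1)}$. By (3) and Lemma 4,
$$\Lambda v={\rm const}+Z\theta+\gamma\chi+O(F^{-\delta}). \tag{17}$$
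Taking standard deviations and using (9) shows that $|\theta|+|\gamma|\ge c$. Applying the linear statistics $\zeta_k$ and $J$ to (17), and using (E3), gives
$$\Big(1-\frac{\Lambda_{\rm lin}}\Lambda\Big)\theta=Jm+o(1),\qquad\Big(1-\frac{\Lambda_{\rm lab}}\Lambda\Big)\gamma=\langle m,\theta\rangle+o(1). \tag{18}$$
Furthermore,
$$\frac{\Lambda_{\rm lab}-\Lambda_{\rm lin}}{\pi_1\pi_2}=\Delta^2t-(1+\rho)-\frac{w_1}{w_2}e^{\Delta t}-\frac{\rho w_2}{w_1}e^{-\Delta t}. \tag{19}$$
This concave function of $t\in\mathbb R$ has maximum $\Delta\kappa$, attained at $t^*=\Delta^{-1}\log(\rho w_2/w_1)$.

*Part (c).* Here $t=t^*$ is a positive constant and $\Lambda_{\rm lab}>\Lambda_{\rm lin}$. By (10), $\Lambda\ge\Lambda_{\rm lab}-o(1)$. Since $m=0$, equation (18) gives $\theta=o(1)$. Then (17) gives $\alpha_1+\alpha_2=o(1)$, and Lemma 1(ii) applies.

*Part (b) for $t\le t_1$.* We claim that $|\gamma|\le C|\theta|+o(1)$, with $C$ depending only on $w_1,\rho,d$.

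If $\Lambda_{\rm lab}/\Lambda_{\rm lin}\le1-c$, this follows from (9) and the second equation in (18). That ratio tends to zero as $t\to\infty$, so this covers all $t$ above a constant. By (19), it covers every $t$ when $\kappa<0$. In the remaining case, $d>0$ and $t$ is bounded. The first equation in (18) then gives $d|J|\le|\theta|+o(1)$, and the claim follows from the definition of $\gamma$.

Hence $|\theta|\ge c$, and $a=\gamma/|\theta|$ is bounded. By (17) and (E3), after a common affine change, the empirical distribution functions of $v$ on the two classes are uniformly within $o(1)$ of those of $\mathcal N(0,1)$ and $\mathcal N(a,\rho)$. Every threshold rule therefore has error at least the Bayes error of this one-dimensional mixture, minus $o(1)$. That Bayes error is bounded below for bounded $a$.

*Part (b) for $t\ge t_1$.* Choose the sign of $v$ so that $c_0=E_pv/\lambda\ge0$. The second equation in (3) gives $\sum_i\omega_iv_i\le0$. Since $1-\omega_i\lesssim e^{-2t}$, we obtain $\bar v\le o(B)$. By (3) and Lemma 7,
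$$(1-h_i/\lambda)v_i=c_0+\langle x_i,\vartheta\rangle+e_i. \tag{20}$$

On $\mathscr C_1$, Lemma 6 and (11) reduce this to $v=c_0+Z\vartheta+o(|\vartheta|+B)$. By (E3), the mean absolute deviation of $Z\vartheta$ on $\mathscr C_1$ from any constant is at least $c|\vartheta|$. Lemma 1(i) therefore forces $|\vartheta|=O(B)$. It follows that
$$\bar v_1=c_0+o(B)\ge\bar v-o(B).$$

Suppose ${\rm err}\le c_*$. By Lemma 1(iii), we must then have $\bar v_1>\bar v_2$. Let $\Phi$ be the standard normal distribution function. By (E3), a fraction at least $\Phi(-(d+1)/\sqrt\rho)-o(1)$ of the wide samples satisfy $\langle x_i,\vartheta\rangle\ge|\vartheta|$. By Lemmas 6 and 7 and Markov's inequality, all but $o(N)$ of these also satisfy
$$F^{-1/2-\delta}\le1-h_i/\lambda\le1,\qquad|e_i|\le|\vartheta|+\tfrac14BF^{-1/2-\delta}.$$
For such samples, (20) gives $v_i\ge c_0-B/4\ge\bar v_1-B/2$. They are misclassified by Lemma 1(iii). Thus
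$${\rm err}\ge\min\big\{c_*,\,w_2\Phi(-(d+1)/\sqrt\rho)\big\}-o(1).$$
Together with the range $t\le t_1$, this proves (b). ∎

### 4.6. Discussion of the Separability Assumption

Let $S_{kl}$ be the expected similarity between independent samples from components $k$ and $l$. The assumption of [1] requires $w_2S_{22}+w_1S_{12}>2S_{12}$, and hence $S_{22}>S_{12}$. Gaussian integration and $\log(1+x)\ge x/2$ on $[0,1]$ give
$$\log\frac{S_{12}}{S_{22}}\ge\frac{\phi\,(\Delta F/2-d^2)}{1+2\phi(1+\rho)}.$$
The assumption therefore needs $d^2>\Delta F/2$, whatever the bandwidth. For $L_{\rm rw}$, Theorem 2(a) replaces this by any fixed $d\ge0$ inside the window. Theorem 2(b) shows that, when $d>0$ or $\kappa<0$, no analysis can extend the vanishing error past the exponent $\beta$.

## 5. EXTENSIONS

Replacing the diagonal of $A$ by $\omega$ leaves $L$ unchanged and adds $\omega-1$ to each degree. The choice $\omega=1$ gives $L_{\rm rw}$, and $\omega\to\infty$ gives the unnormalized eigenproblem. Under the hypotheses of Theorem 2(b), both ends of this family fail while an intermediate value succeeds.

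**Proposition 8** *Fix the parameters of (1), and let $N\ge F^{1+\epsilon}$ and $\log N=o(F)$. The following hold with probability tending to one.*

*(a) With $t=\log\log(1/\eta)$ and diagonal $\omega=4w_1N\phi e^{-(1+\rho)t}$, normalized spectral clustering has ${\rm err}=o(1)$.*

*(b) Spectral clustering with the unnormalized Laplacian has ${\rm err}>c_*$ for all $\phi>0$, where $c_*$ depends only on the weights.*

**Proof** Part (a) follows from Lemma 5, since $\omega\ge1$ for large $F$.

For (b), let $Lv=\mu v$, where $\mu$ is now the second smallest eigenvalue of $L$. Normalize so that $\bar v=0$, $\|v\|=1$ and $c_0=E_pv\ge0$. With $h_i=\mu/D_i'$ and $e=Qv-c_0$,
$$(1-h_i)v_i=c_0+e_i. \tag{21}$$

Put $\underline t=\min(t,1)$. Let $j$ minimize $D_j'$ over $\mathscr C_2$, and let $i\ne j$ be wide. Testing with the difference of their indicators gives
$$\mu\le D_i'+a_{ij}-b_ib_j\le D_i'+C\eta t\,a_{ij}.$$
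By (2), $h_i\le1+O(\underline t/N)$ for these $i$. Comparing degrees then gives $1-h_l\ge c\underline t$ for every narrow $l$.

We next check that $\|e\|=o(\underline tB)$. For $t\le T$, Lemma 4 gives $\|e\|=O(\phi(1+t))$, and $1/B=O(\sqrt F)$. For $t\ge T$, retaining only narrow pairs in $v^TLv=\mu N$ gives $\alpha_1^2\le e^{o(t)}q$. By (2), $\|e\|\le e^{o(t)}q^{1/2}$, which suffices.

Suppose ${\rm err}\le c_*$. By Lemma 1(iii), the two class means have opposite signs and magnitudes at least $cB$. On $\mathscr C_1$, equation (21) gives
$$-o(B)\le\bar v_1\le Cc_0/\underline t+o(B).$$
Hence $\bar v_2\le-cB$ and $c_0\ge c\underline tB$.

All but $o(N)$ wide samples therefore satisfy $(1-h_i)v_i\ge c_0/2$, $|v_i|\le\log F$ and $1-h_i\ge-C\underline t/N$. Since $(\log F)/N=o(B)$, these inequalities force $v_i>0$. Lemma 1(i), applied to the remaining wide samples, gives $\bar v_2\ge-o(B)$. This is a contradiction. ∎
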